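\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\tl}{\tilde\lambda}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\res}{res}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Integer-valued autoregressive processes determined by their marginal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
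\noindent A first-order INteger Auto-Regressive (INAR) process has an operator, an innovation distribution and a marginal distribution. Guerrero, Barreto-Souza and Ombao proposed to prescribe the last two and to derive the first. We ask when this freedom exists. For processes whose counting variables and innovations have an exponential moment that the marginal lacks, we prove an exact dichotomy. Either the generating function of the marginal has a singularity of negative binomial type, and the marginal is shared by infinite-dimensional families of processes; or the marginal alone determines both the operator and the innovations up to the unit of time, among all processes with innovations lighter than the marginal. The second case is generic and includes every Poisson INARCH(1) process. For rational operators and a wide class of standard innovations no tail condition is needed: a marginal that has no closed form determines the process within that class, again up to the unit of time. As a consequence, dynamics can be estimated consistently from counts that carry no time order.
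\end{abstract}

\section{Introduction}\label{sec:intro}

Counts of infections, insurance claims or customers in a queue are often described by the first-order INteger-valued AutoRegressive process, INAR(1) for short \cite{McKenzie,AlOsh}:
\begin{equation}\label{eq:process}
X_t=\sum_{i=1}^{X_{t-1}}G_{t,i}+\varepsilon_t .
\end{equation}
The counting variables $G_{t,i}$ are independent and identically distributed (iid), and their law defines the operator. The innovations $\varepsilon_t$ are iid and independent of the counting variables. Bernoulli counting variables give binomial thinning \cite{SvH}, geometric ones give negative binomial thinning \cite{Ristic}, and Poisson ones with Poisson innovations give the Poisson INARCH(1) process \cite{Ferland}. In probability theory, Eq.~\eqref{eq:process} is the Galton--Watson process with immigration. The book \cite{Weiss} surveys the statistical literature.

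Most models are built by fixing the operator together with one of the two distributions. If the marginal is fixed, one has to show that an innovation distribution exists, which is a question of generalized self-decomposability \cite{SvH,vHSV,ZhuJoe}. If the innovation is fixed, the marginal is an infinite convolution that can rarely be summed \cite{AB94,AB25}. Guerrero, Barreto-Souza and Ombao \cite{GBO} pointed out that the operator is the ingredient that is hardest to justify. They fixed the marginal and the innovation instead, and solved for the operator. They carried this out for Poisson and for geometric distributions. The second case leads to linear fractional operators, which are studied further in \cite{AB17,KLW}.

Their approach presupposes that, once the marginal has been chosen, there is still something left to choose. This paper shows that typically there is not, and it identifies the exceptions.

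(i) Call a process \emph{light} if its counting variables and its innovations have an exponential moment that the marginal lacks. For a light process we describe the set of all INAR(1) processes with the same marginal and with innovations lighter than that marginal (Theorem~\ref{thm:main}). If the probability generating function (pgf) of the marginal has a singularity of negative binomial type, this set is infinite-dimensional. Otherwise it is countable, and any two of its members become identical after subsampling. In the second case the marginal and the lag-one autocorrelation determine the whole process. No parametric assumption is made.

(ii) For rational operators and innovations whose pgf has a rational logarithmic derivative, we remove the tail condition, so that binomial thinning is covered as well. Either the marginal belongs to the same class as the innovations, or it determines the process up to subsampling (Theorem~\ref{thm:rational}). In the latter case its pgf satisfies no algebraic differential equation.

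(iii) Identification is the rule. It holds generically for each operator of a light process, and for all parameter values of several standard models. The geometric process of \cite{GBO} is an exception, but every small nonzero change of its innovation mean, with the operator held fixed, produces a marginal that identifies the process.

Earlier work on the marginal of Eq.~\eqref{eq:process} mostly goes from the dynamics to the marginal, for instance to its moments \cite{KW} or its heavy tails \cite{FM}. We know of no earlier result that recovers both an unknown operator and an unknown innovation distribution from it. The information is carried by a log-periodic oscillation. Such oscillations are classical in the embedding problem for branching processes \cite{KM,BinghamBiggins} and in iterative functional equations \cite{Odlyzko,Teufl}, and the expansion in Proposition~\ref{prop:expansion} is of that classical kind. Theorem~\ref{thm:rational} is related to results which say that a series satisfying two independent functional equations is rational. These are known for the substitutions $s\mapsto qs$ and $s\mapsto s^k$ \cite{BezivinBoutabaa,AdamczewskiBell,SchafkeSinger}, whereas here the substitutions are arbitrary rational pgfs. In its proof we transfer the dynamics to the Riemann surface of an analytic continuation, an idea that we take from work on local conjugacies \cite{BuffEpstein,Inou}. The statement about differential equations is a small variant of results of Ishizaki \cite{Ishizaki} and of Di Vizio, Fernandes and Mishna \cite{DFM}, and we claim no novelty for it.

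The rest of the paper proceeds as follows. Section~\ref{sec:model} sets up the problem and gives examples. Section~\ref{sec:dichotomy} presents the dichotomy for light processes, and Section~\ref{sec:rational} treats closed forms. Estimation is discussed in Section~\ref{sec:estimation}, and the results are applied to standard models in Section~\ref{sec:application}. The two theorems are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:supp} holds the remaining proofs.

\section{INAR processes with a common marginal}\label{sec:model}

Let $f$ and $g$ be the pgfs of $G$ and $\varepsilon$. We call the pair $(f,g)$ a \emph{model} if $\alpha=f'(1)\in(0,1)$ and $0<g'(1)<\infty$. Write $f_n$ for the $n$-th iterate of $f$, with $f_0(s)=s$, and put $g_n=\prod_{j=0}^{n-1}g\circ f_j$. A model has a unique stationary distribution \cite{Heathcote}, called its \emph{marginal}. Its pgf is $\Psi=\prod_{j\ge0}g\circ f_j$, the only pgf that satisfies
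\begin{equation}\label{eq:basic}
\Psi(s)=g(s)\,\Psi(f(s)).
\end{equation}
By monotone convergence, both formulas hold for all $s\ge1$, with values in $[1,\infty]$. If the marginal has finite variance, then $\alpha$ is the lag-one autocorrelation. The construction of \cite{GBO} consists in solving Eq.~\eqref{eq:basic} for $f=\Psi^{-1}(\Psi/g)$.

The subsampled process $\{X_{nt}\}$ follows the model $(f_n,g_n)$ and has the same marginal. So the marginal can never reveal the unit of time.

\begin{definition}
Two models $(f,g)$ and $(\tf,\tg)$ are \emph{commensurable} if $(f_m,g_m)=(\tf_n,\tg_n)$ for some $m,n\ge1$.
\end{definition}

If the models have the same marginal, it is enough that $f_m=\tf_n$, because $g_m=\Psi/(\Psi\circ f_m)$.

Every marginal also belongs to an iid sequence, for which $\tf\equiv1$ and $\tg=\Psi$. Some condition must therefore separate the innovations from the marginal. We use the tails. Let $\rad(h)$ be the radius of convergence of a power series $h$.

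\begin{definition}
A model is \emph{light} if $\rad(\Psi)<\min\{\rad(f),\rad(g)\}$.
\end{definition}

In a light model, large counts are built up by repeated reproduction, and not by one large innovation or one large family.

\begin{lemma}\label{lem:light}
A model is light if and only if $f$ has a fixed point $R$ with $1<R<\min\{\rad(f),\rad(g)\}$. In that case $\rad(\Psi)=R$, $\Psi(R)=\infty$, $\lambda:=f'(R)>1$, and $f(s)<s$ on $(1,R)$.
\end{lemma}

\begin{proof}
Either condition makes both radii larger than $1$. Let $s>1$ be smaller than both. If $f(s)<s$, convexity gives $f_n(s)\to1$ geometrically, so the product for $\Psi(s)$ converges. If $f(s)\ge s$, then $f_n(s)\ge s$ for all $n$ and the product diverges. Since $\alpha<1$, the first case holds just above $1$. The claims follow from the convexity of $f$, which is strict when there is a second fixed point.
\end{proof}

\begin{example}\label{ex:geo}
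The Geo-INAR(1) process of \cite{GBO} has a zero-modified geometric operator and geometric innovations:
\begin{equation}\label{eq:zmg}
f(s)=1-\frac{\alpha(1-s)}{1+(1-\alpha)\mu(1-s)},\qquad g(s)=\frac1{1+(1-\alpha)\mu(1-s)} .
\end{equation}
It is light, with $R=1+1/\mu$, and its marginal $\Psi(s)=(R-1)/(R-s)$ does not depend on $\alpha$. More generally, take any subcritical $f$ with $f(R)=R<\rad(f)$. Then $g(s)=(f(R)-f(s))/(R-s)$ is a pgf, and $(f,g)$ has this same marginal. A geometric marginal thus says very little about the dynamics.
\end{example}

\begin{example}\label{ex:inarch}
The Poisson INARCH(1) process has $f(s)=e^{\alpha(s-1)}$ and $g(s)=e^{\beta(s-1)}$. It is light for all $\alpha\in(0,1)$ and $\beta>0$. So is every model in which $G$ and $\varepsilon$ are bounded and $\Pr(G\ge2)>0$.
\end{example}

\section{Rigid and flexible marginals}\label{sec:dichotomy}

Throughout this section $(f,g)$ is a light model. Put
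\[
T=\log\lambda,\qquad r=\frac{\log g(R)}{\log\lambda}>0 .
\]
By Koenigs' theorem \cite[\S8]{Milnor} there is a unique function $\zeta$, analytic at $R$, with
\[
\zeta(f(s))=\lambda\zeta(s),\qquad \zeta(R)=0,\qquad\zeta'(R)=-1 .
\]
This equation extends $\zeta$ to a decreasing analytic bijection from $(1,R]$ onto $[0,\infty)$. We denote its inverse by $\Lambda$, and we write $L=\log\Psi$ and $\ell=\log g$.

\begin{proposition}\label{prop:expansion}
There are a function $A$, analytic at $0$ with $A(0)=0$, and a real-analytic function $P$ of period $T$, such that for small $z>0$
\begin{equation}\label{eq:expansion}
L(\Lambda(z))=-r\log z+P(\log z)+A(z).
\end{equation}
Moreover, $P'<r$ everywhere, and for each integer $m\ne0$
\begin{equation}\label{eq:fourier}
-\int_0^TP'(u)e^{2\pi imu/T}\,du=\int_1^R\frac{g'(s)}{g(s)}\,\zeta(s)^{2\pi im/T}\,ds=:I_m .
\end{equation}
\end{proposition}

\begin{proof}
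Expand $\ell(\Lambda(z))=\sum_{k\ge0}\ell_kz^k$, so that $\ell_0=rT$, and put $A(z)=\sum_{k\ge1}\ell_kz^k/(1-\lambda^k)$. Eq.~\eqref{eq:basic} reads $L(\Lambda(z))-L(\Lambda(\lambda z))=\ell(\Lambda(z))$. The function $-r\log z+A(z)$ satisfies the same equation for small $z>0$. The difference of the two solutions is therefore a $T$-periodic function of $\log z$.

Let $D(u)=-\frac{d}{du}L(\Lambda(e^u))$ and $\kappa(u)=-\frac{d}{du}\ell(\Lambda(e^u))>0$. Then
\[
D(u-nT)=\sum_{j=-n}^{n-1}\kappa(u+jT)+D(u+nT).
\]
As $n\to\infty$ the left side tends to $r-P'(u)$. The last term is a fixed multiple of $L'(f_n(s))f_n'(s)$ with $s=\Lambda(e^u)$, so it tends to $0$. Hence $r-P'(u)=\sum_{j\in\mathbb Z}\kappa(u+jT)>0$. Integrating against $e^{2\pi imu/T}$ gives Eq.~\eqref{eq:fourier}.
\end{proof}

Since $\zeta(s)\sim R-s$, the function
\[
H(s)=(R-s)^r\,\Psi(s)
\]
behaves like $\exp P(\log\zeta(s))$ as $s\uparrow R$. If $P$ is not constant, $H$ oscillates between two positive constants. If $P$ is constant, $H$ is analytic and nonzero at $R$, so that $\Psi$ has the singularity of a negative binomial pgf.

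Let $\M$ be the set of \emph{all} models $(\tf,\tg)$ with marginal $\Psi$ and $\rad(\tg)>\rad(\Psi)$. This set depends only on the marginal, and nothing is assumed about the operators of its members. We can now state the main result.

\begin{theorem}\label{thm:main}
For a light model exactly one of the following holds.
\begin{enumerate}
\item[i.] \emph{(Rigid case.)} $H(s)$ has no limit as $s\uparrow R$. Any two members of $\M$ are commensurable. There is $\alpha_0\in(0,1)$ such that all their lag-one autocorrelations belong to $\{\alpha_0,\alpha_0^2,\alpha_0^3,\dots\}$, and distinct members have distinct lag-one autocorrelations.
\item[ii.] \emph{(Flexible case.)} $H$ is analytic and nonzero at $R$. For every sufficiently small $\tilde\alpha>0$, the set $\M$ contains an infinite-dimensional family of light models with lag-one autocorrelation $\tilde\alpha$.
\end{enumerate}
\end{theorem}

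By an infinite-dimensional family we mean one that is parametrized, injectively and continuously, by a nonempty open subset of an infinite-dimensional Banach space.

\begin{remark}
In the rigid case, the function $\Psi^{-1}(\Psi/\tg)$ of \cite{GBO} is a pgf for at most a sequence of innovation distributions lighter than the marginal. In the other direction, if two light models share a marginal and $\log\alpha/\log\tilde\alpha$ is irrational, then that marginal has a negative binomial singularity.
\end{remark}

The next proposition tells the two cases apart and shows that rigidity is generic. We call $G$ \emph{aperiodic} if the greatest common divisor of its support is $1$.

\begin{proposition}\label{prop:criteria}
Let $(f,g)$ be a light model.
\begin{enumerate}
\item[i.] It is flexible if and only if $I_m=0$ for all $m\ge1$.
\item[ii.] If $G$ is aperiodic, it is flexible if and only if $n^{1-r}R^n\Pr(X_t=n)$ converges as $n\to\infty$.
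\item[iii.] There is an integer $j\ge1$ such that the model with operator $f$ and innovation pgf $g(s)e^{\tau(s^j-1)}$ is rigid for all $\tau>0$, with at most one exception.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) follows from Eq.~\eqref{eq:fourier}, since $P$ is real and periodic.

For (ii), in the flexible case $H$ is holomorphic on a disc of radius larger than $R$ (Step 2 of Appendix~\ref{app:flexible}). Darboux's method then gives convergence to $H(R)R^{-r}/\Gamma(r)$. Conversely, if the sequence converges, so does $H(s)$ as $s\uparrow R$, by the Abelian theorem for power series.

For (iii), the bounded function $\zeta^{2\pi i/T}$ has modulus one on $(1,R)$, so it is not orthogonal to all polynomials. Choose $j$ with $\int_1^Rs^{j-1}\zeta(s)^{2\pi i/T}ds\ne0$. For the perturbed model, $I_1$ is then a nonconstant affine function of $\tau$.
\end{proof}

Thus, for a fixed operator, flexibility imposes infinitely many linear constraints on $\log g$. Rigidity is certified by one nonzero integral, and this certificate survives small changes of $g'/g$ on $[1,R]$.

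\section{Closed-form marginals}\label{sec:rational}

Binomial thinning never gives a light model, and heavy innovations can destroy lightness for other operators too. In this section the tail condition is replaced by an algebraic one.

\begin{definition}
A count distribution with pgf $h$ has a \emph{closed form} if $h'/h$ is a rational function. A model is \emph{rational} if $f$ is a rational function and the innovations have a closed form.
\end{definition}

Up to shifts, the closed-form distributions are those of Sundt's class \cite{Sundt}. They include the Poisson, negative binomial, Hermite and P\'olya--Aeppli laws, and all laws with a rational pgf, such as bounded, zero-modified geometric and phase-type laws. The class is closed under convolution.

Consider a rational model. If $f$ is affine, which is binomial thinning, put $R=\infty$. Otherwise $f$ is strictly convex on $[1,\rad(f))$ and eventually exceeds the identity. Let $R$ then be its fixed point in $(1,\rad(f))$. In both cases $R$ is a repelling fixed point of $f$ on the Riemann sphere $\Ch$, and $f$ attracts $[1,R)$ to $1$. Now $R$ may be larger than $\rad(\Psi)$. In terms of the differentials
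\[
\omega=\frac{\Psi'(s)}{\Psi(s)}\,ds,\qquad\eta=\frac{g'(s)}{g(s)}\,ds,
\]
Eq.~\eqref{eq:basic} becomes
\begin{equation}\label{eq:forms}
\omega-f^*\omega=\eta ,
\end{equation}
where $f^*$ denotes the pull-back. Iterating this equation continues $\omega$ meromorphically from a neighbourhood of $1$ along $[1,R)$.

\begin{theorem}\label{thm:rational}
For a rational model the following are equivalent:
\begin{enumerate}
\item[(a)] the marginal has a closed form;
\item[(b)] the continuation of $\omega$ along $[1,R)$ is meromorphic at $R$;
\item[(c)] $\Psi$ satisfies a nontrivial algebraic differential equation over $\C(s)$.
\end{enumerate}
If these conditions fail, then every rational model with the same marginal is commensurable with the given one.
\end{theorem}

\begin{remark}
For a model that is both rational and light, Eq.~\eqref{eq:expansion} shows that (b) holds exactly when $P$ is constant. Such a model is therefore flexible if and only if its marginal has a closed form. When (c) fails, $\Psi$ cannot be written with finitely many algebraic operations, exponentials, logarithms, integrals and hypergeometric functions of $s$.
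\end{remark}

Condition (a) can often be excluded by inspection.

\begin{proposition}\label{prop:poles}
The marginal of a rational model has no closed form in either of the following cases.
\begin{enumerate}
\item[i.] $\deg f=1$, and $\eta$ has a pole $x\in\Ch$ that is not fixed by $f$ and is the only pole of $\eta$ on the orbit $\{f_n(x):n\in\mathbb Z\}$.
\item[ii.] $\deg f\ge2$, the model is light, and no residue of $\eta$ on $\bigcup_{n\ge0}f_n^{-1}(R)$ has positive real part.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\omega$ is rational, so that Eq.~\eqref{eq:forms} holds on $\Ch$.

In case (i), at least one of $x$ and $f(x)$ is a pole of $\omega$. Any other point of the orbit is a pole of $\omega$ if and only if its image is. The orbit is infinite, so $\omega$ has infinitely many poles, a contradiction.

In case (ii), $\res_R\omega=-r<0$ and $\res_x\omega=\deg_x(f)\res_{f(x)}\omega+\res_x\eta$, where $\deg_x(f)$ is the local degree. So the residue of $\omega$ has negative real part on the whole backward orbit of $R$. As $f'(R)\ne0$ and $\deg f\ge2$, the point $R$ has a preimage other than itself. Its backward orbit is therefore infinite, again a contradiction.
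\end{proof}

For example, let $G$ and $\varepsilon$ be bounded with $\Pr(G\ge2)>0$. Then the model is rigid unless some zero of $g$ is mapped onto $R$ by an iterate of $f$.

\section{Estimation from cross-sectional counts}\label{sec:estimation}

Suppose that many independent copies of a stationary process are each observed once. The data $Y_1,\dots,Y_N$ are iid from the marginal and carry no time order. Assume that $G$ and $\varepsilon$ are bounded, with unknown bounds, and that the model is light and rigid.

For $d\ge2$, let $\mathcal K_d$ be the compact set of models in which $G$ and $\varepsilon$ are at most $d$, $1/d\le\alpha\le1-1/d$, and $\Pr(\varepsilon\ge1)\ge1/d$. Let $\widehat\Psi_N(s)=N^{-1}\sum_is^{Y_i}$ and $\delta_N=\sqrt{\log N/N}$. Take the least $d$ for which some model in $\mathcal K_d$ has a marginal pgf within $\delta_N$ of $\widehat\Psi_N$, uniformly on $[0,1]$. Let $(\hat f,\hat g)$ be any such model, and define it arbitrarily if there is none.

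\begin{proposition}
There is a finite set of models, all commensurable with the true one, such that almost surely the distance from $(\hat f,\hat g)$ to this set tends to $0$.
\end{proposition}

\begin{proof}
We have $\Psi(s)=(1-s)\sum_k\Pr(X_t\le k)s^k$, and likewise for $\widehat\Psi_N$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} and the Borel--Cantelli lemma, almost surely $\sup_{[0,1]}|\widehat\Psi_N-\Psi|\le\delta_N$ for all large $N$.

On $\mathcal K_d$ the marginal pgf depends continuously on the model, because $0\le1-g(f_n(s))\le d(1-1/d)^n$ on $[0,1]$. Let $d^*$ be the least $d$ for which $\mathcal K_d$ contains a model with marginal $\Psi$. By compactness, the selected $d$ eventually equals $d^*$, and every limit point of $(\hat f,\hat g)$ is a model in $\mathcal K_{d^*}$ with marginal $\Psi$. These models belong to $\M$. By Theorem~\ref{thm:main} they are commensurable with the true model, and only finitely many of them have autocorrelation at least $1/d^*$.
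\end{proof}

\begin{remark}
This is a consistency statement only, and we claim no rate. Oscillations like $P$ are often numerically tiny \cite{BinghamBiggins}, so the sample sizes required may be very large.
\end{remark}

\section{Application to standard models}\label{sec:application}

We first consider the most familiar model with a transcendental operator.

\begin{proposition}\label{prop:inarch}
The Poisson INARCH(1) model is rigid for all $\alpha\in(0,1)$ and $\beta>0$. The same is true for the Poisson operator combined with any innovations whose pgf is entire and has no zeros.
\end{proposition}

So the marginal and the lag-one autocorrelation of a Poisson INARCH(1) process characterize it among all INAR(1) processes with innovations lighter than the marginal. Also, by Proposition~\ref{prop:criteria}(ii), the sequence $n^{1-r}R^n\Pr(X_t=n)$ does not converge for any value of the parameters.

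We now turn to rational models. By Theorem~\ref{thm:rational}, each marginal below that has no closed form determines its model among all rational models, up to the unit of time.

\begin{proposition}
\begin{enumerate}
\item[i.] With Poisson innovations and a rational operator, the marginal has a closed form if and only if the operator is binomial thinning.
\item[ii.] With binomial thinning and binomial or negative binomial innovations, the marginal never has a closed form.
\item[iii.] With the operator $f$ of Eq.~\eqref{eq:zmg} and innovations $g(s)=(1+\nu(1-s))^{-k}$, where $\nu,k>0$, the marginal has a closed form if and only if $\nu=(1-\alpha^h)\mu$ for some integer $h\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $\eta=\beta\,ds$ has a single pole, at $\infty$, and no residues. If $\deg f\ge2$, the model is light and Proposition~\ref{prop:poles}(ii) applies. If $\deg f=1$ and $f$ is not affine, Proposition~\ref{prop:poles}(i) applies with $x=\infty$. Binomial thinning gives a Poisson marginal.

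(ii) The differential $\eta$ has exactly one finite pole, and this pole is not $1$. Apply Proposition~\ref{prop:poles}(i).

(iii) The poles of $\eta$ are $\infty$ and $1+1/\nu$. The iterate $f_h$ is obtained by replacing $\alpha$ with $\alpha^h$ in Eq.~\eqref{eq:zmg}; see \cite{GBO}. So the forward orbit of $\infty$ lies in $(-\infty,1)$, and its backward orbit consists of the points $1+1/((1-\alpha^h)\mu)$, $h\ge1$. If $1+1/\nu$ is not one of them, Proposition~\ref{prop:poles}(i) applies. If $\nu=(1-\alpha^h)\mu$, then $g=\Psi_0/(\Psi_0\circ f_h)$ with $\Psi_0(s)=(1+\mu(1-s))^{-k}$. Hence $\Psi=\prod_{j<h}\Psi_0\circ f_j$, which has a closed form.
\end{proof}

The Geo-INAR(1) process is the case $k=h=1$ of item (iii). Among the models with its operator and geometric innovations, it is an isolated exception to identification.

\appendix

\section{Proofs of the theorems}\label{app:proofs}

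\subsection{Proof of Theorem~\ref{thm:main}: the rigid case}

Assume that $P$ is not constant, and let $T_0$ be its least positive period. Let $(\tf,\tg)\in\M$, and put $\tilde\ell=\log\tg$, which is analytic at $R$.

\medskip\noindent\textbf{Step 1: the slope of $\tf$ at $R$.}
On $(1,R)$ we have $L(\tf(s))=L(s)-\tilde\ell(s)$. Hence $1<\tf(s)<s$, and $\tf(s)\to R$ as $s\uparrow R$. By convexity, $(R-\tf(s))/(R-s)$ increases to a limit $\tl\in(1,\infty]$. Put $z=\zeta(s)$ and $\tilde z=\zeta(\tf(s))$, so that $\tilde z/z\to\tl$. By Eq.~\eqref{eq:expansion},
\[
\tilde\ell(s)=r\log(\tilde z/z)+P(\log z)-P(\log\tilde z)+o(1).
\]
Since $\tilde\ell$ and $P$ are bounded, $\tl<\infty$. By the uniform continuity of $P$,
\[
P(u)-P(u+\log\tl)\longrightarrow\tilde\ell(R)-r\log\tl\qquad(u\to-\infty).
\]
The left side is periodic with mean zero, so it vanishes identically. Therefore $\log\tl=jT_0$ for an integer $j\ge1$, and $\tilde\ell(R)=r\log\tl$.

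\medskip\noindent\textbf{Step 2: the slope determines $\tf$.}
Let $f^\sharp(s)=\Lambda(\tl\zeta(s))$, which is analytic on $(1,R]$. As $\log\tl$ is a period of $P$, Eq.~\eqref{eq:expansion} gives
\[
\delta(z):=L(\tf(s))-L(f^\sharp(s))=r\log\tl+A(z)-A(\tl z)-\tilde\ell(\Lambda(z)).
\]
So $\delta$ is analytic at $0$ and $\delta(0)=0$. Suppose that $\delta\not\equiv0$, say $\delta(z)\sim cz^k$ with $c\ne0$ and $k\ge1$. Apply the mean value theorem to $u\mapsto L(\Lambda(e^u))$ between $\log\tilde z$ and $\log(\tl z)$, two points whose distance tends to $0$. This gives
\[
\delta(z)=-\bigl(r-P'(\log z)+o(1)\bigr)\bigl(\log\tilde z-\log(\tl z)\bigr).
\]
The function $r-P'$ is bounded away from $0$, by Proposition~\ref{prop:expansion}. Since $\Lambda'(0)=-1$, we obtain
\begin{equation}\label{eq:osc}
\frac{\tf(s)-f^\sharp(s)}{(R-s)^{k+1}}=\frac{\tl\,c}{r-P'(\log z)}+o(1)\qquad(s\uparrow R).
\end{equation}

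We now use that $\tf$ has nonnegative coefficients. Consider its $(k+1)$-th forward difference with step $h$ on the nodes $R-(k+2)h,\dots,R-h$. This difference is $O(h^{k+1})$, by Eq.~\eqref{eq:osc} and the smoothness of $f^\sharp$. It is also at least $h^{k+1}\tf^{(k+1)}(R-(k+2)h)$, because $\tf^{(k+1)}$ is nondecreasing. Hence $\tf^{(k+1)}$ is bounded and has a finite limit at $R$, so $\tf$ is of class $C^{k+1}$ on $[1,R]$.

By Taylor's formula the left side of Eq.~\eqref{eq:osc}, being bounded, converges. Then $P'(\log z)$ converges as $z\downarrow0$. This forces the periodic function $P$ to be constant, a contradiction. Thus $\delta\equiv0$, and $\tf=f^\sharp$ near $R$. By analyticity,
\begin{equation}\label{eq:linear}
\tf(s)=\Lambda\bigl(e^{jT_0}\zeta(s)\bigr),\qquad1<s<R .
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
The integer $j$ determines $\tf$, and hence $\tg=\Psi/(\Psi\circ\tf)$. If two members of $\M$ have indices $j$ and $j'$, Eq.~\eqref{eq:linear} shows that the $j'$-th iterate of the first operator equals the $j$-th iterate of the second. So they are commensurable. Let $j_0$ be the index of $(f,g)$. Differentiating $\tf_{j_0}=f_j$ at $1$ gives $\tf'(1)=\alpha_0^{\,j}$ with $\alpha_0=\alpha^{1/j_0}$. \qed

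\subsection{Proof of Theorem~\ref{thm:main}: the flexible case}\label{app:flexible}

Assume that $P$ is constant, so that $H$ is analytic and nonzero at $R$. We shall perturb a high iterate of $f$ and compute the corresponding innovation from Eq.~\eqref{eq:basic}. The work lies in keeping all coefficients nonnegative. Note that $\Pr(G=0)>0$, since $\alpha<1$.

\medskip\noindent\textbf{Step 1: we may assume that $G$ is aperiodic.}
Write $f(s)=f^\circ(s^m)$, where $m$ is the greatest common divisor of the support of $G$, and put $\Psi^\circ=\Psi\circ f^\circ$. Then $\Psi(s)=g(s)\Psi^\circ(s^m)$. Substituting $s=f^\circ(x)$ shows that $\Psi^\circ$ is the marginal of the model with operator $x\mapsto f^\circ(x)^m$ and innovation pgf $g\circ f^\circ$. This model is aperiodic and light, with fixed point $R^m$. It is flexible, because $\Psi^\circ(s^m)=\Psi(s)/g(s)$. Any light model $(\hat f,\hat g)$ with marginal $\Psi^\circ$ and autocorrelation $\hat\alpha$ yields the light model
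\[
\bigl(f^\circ(\hat f(s^m)),\ g(s)\hat g(s^m)\bigr)
\]
with marginal $\Psi$ and autocorrelation $\alpha\hat\alpha$. This correspondence is injective. So it suffices to treat aperiodic $G$.

\medskip\noindent\textbf{Step 2: analytic preparation.}
If $|s|=R$ and $s\ne R$, then $|f(s)|<R$, and Eq.~\eqref{eq:basic} continues $\Psi$ across $s$. Hence $\rad(H)>R$. Put $U_n(s)=(R-f_n(s))/(R-s)$. Choose $R_0>R$ so close to $R$ that $f,g,H$ are holomorphic near $\{|s|\le R_0\}$, that $U_1$ has no zero in this disc, and that $H$ has no zero with $R<|s|\le R_0$.

Define $R_n\in(R,R_0)$ by $f_n(R_n)=R_0$, and let $D_n=\{|s|\le R_n\}$. Below, $c$ and $C$ denote positive constants that may change from line to line, and in Steps 2 and 3 they do not depend on $n$. Koenigs' theorem gives $R_n-R\ge c\lambda^{-n}$. On $D_n$ we have $|f_j|\le R_0$ for $j\le n$, and $U_n=\prod_{j<n}U_1\circ f_j$. Therefore
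\[
C^{-n}\le|U_n|\le C^n,\qquad|g_n|\le C^n\qquad\text{on }D_n .
\]
The identity $\Psi=g_n\cdot(\Psi\circ f_n)$ extends to $D_n$ in the form
\begin{equation}\label{eq:H}
H(s)\,U_n(s)^r=g_n(s)\,H(f_n(s)).
\end{equation}
So every zero of $H\circ f_n$ in $D_n$ is one of the finitely many zeros of $H$ in $\{|s|\le R\}\setminus\{R\}$. All these points are attracted to $1$ by $f$, and $H(1)\ne0$. Hence $H\circ f_n$ has no zero in $D_n$ when $n$ is large. Define the holomorphic functions
\[
q(s)=(s-1)(s-R),\qquad k(s)=g_n(s)(s-1)\left[\frac r{U_n(s)}+(R-s)\frac{H'(f_n(s))}{H(f_n(s))}\right]=\sum_{i\ge0}k_is^i .
\]

Then $k(R)=g(R)^n(R-1)r\lambda^{-n}\ge C^{-n}$. On $|s|=R_n$ we have $|H|\ge c(R_n-R)^\nu\ge C^{-n}$, where $\nu$ is the number of zeros of $H$ in $\{|s|\le R\}$, counted with multiplicity. By Eq.~\eqref{eq:H}, $1/|H\circ f_n|\le C^n$ on that circle, and so $|k|\le C^n$ there. Cauchy's inequalities give
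\[
\sum_{i>K}|k_i|R^i\le C^n\exp(-cK\lambda^{-n}).
\]
With $K_n=n^2\lceil\lambda^n\rceil$, it follows for large $n$ that
\begin{equation}\label{eq:partial}
\sum_{i\le K}k_iR^i>\tfrac12k(R)>0\qquad\text{for all }K\ge K_n .
\end{equation}

\medskip\noindent\textbf{Step 3: a long block of positive coefficients.}
The numbers $\Pr(G=i)R^{i-1}$ form a probability distribution with mean $\lambda$ and with an atom at $0$. So $G$ takes some value $d>\lambda$ with positive probability. By aperiodicity, every integer $x$ beyond some $J_0$ is a sum of at most $x$ positive values of $G$.

One individual can have $d^{n-1}$ descendants in generation $n-1$, and each of these can be childless. Hence the coefficient of $s^x$ in $f_n$ is positive for $J_0\le x\le d^{n-1}$. Let $e$ be any possible value of $\varepsilon$. The pgf $g_n$ describes the latest innovation together with the descendants of the $n-1$ earlier ones. Let the latest innovation be $e$, let one of the oldest immigrants have $x$ descendants, and let all other lines die out. This shows that the coefficient of $s^{e+x}$ in $g_n$ is positive for $J_0\le x\le d^{n-2}$.

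Put $J=J_0+e$. Since $d>\lambda$, we may now fix $n$ so large that the conclusions of Step 2 hold and
\begin{equation}\label{eq:block}
\text{the coefficients of orders }J,\dots,J+K_n\text{ of }f_n\text{ and of }g_n\text{ are all positive.}
\end{equation}

\medskip\noindent\textbf{Step 4: a direction of perturbation.}
Choose $\varrho\in(R,R_n)$ so close to $R$ that $\sum_{i\le K}k_i\varrho^i>k(R)/4$ for all $K\ge K_n$. This is possible by Eq.~\eqref{eq:partial}. The corresponding partial sums of $q$ equal $q(\varrho)>0$. Let $w(s)=\sum_jw_js^j$ with $w_j=\varrho^{-j}(j+N)^{-2}$. For $b\in\{q,k\}$,
\[
\frac{[s^j](bw)}{w_j}=\sum_{i\le j}b_i\varrho^i\Bigl(\frac{j+N}{j-i+N}\Bigr)^2 .
\]
This differs from $\sum_{i\le j}b_i\varrho^i$ by at most $\sum_i|b_i|\varrho^i\{(1+i/N)^2-1\}$, which tends to $0$ as $N\to\infty$. So we can fix $N$ and $c>0$ with
\begin{equation}\label{eq:direction}
[s^j](qw)\ge cw_j,\qquad[s^j](kw)\ge cw_j\qquad(j\ge K_n).
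\end{equation}

Let $\mathcal B$ be the Banach space of real power series with $\|v\|=\sup_j|v_j|/w_j<\infty$, a space of the kind used in \cite{CNW}. Since $\sum_{i\le j}w_iw_{j-i}\le Cw_j$, we have $\|vv'\|\le C\|v\|\|v'\|$. A real series $b$ that is holomorphic near $D_n$ satisfies $\|b\|\le C\sup_{D_n}|b|$.

\medskip\noindent\textbf{Step 5: the perturbed models.}
For $s$ near $1$ and small $t$, we have
\[
\Phi(s,t):=\frac{\Psi(s)}{\Psi\bigl(f_n(s)+ts^Jq(s)\bigr)}
=g_n(s)\left(1+\frac{ts^J(s-1)}{U_n(s)}\right)^{r}\frac{H(f_n(s))}{H\bigl(f_n(s)+ts^Jq(s)\bigr)} .
\]
The right side is holomorphic near $D_n\times\{|t|\le t_0\}$ for some $t_0>0$, and it depends on $t$ through $ts^J$. Its expansion is
\[
\Phi(s,t)=g_n(s)+s^J\Bigl(t\,k(s)+\sum_{m\ge2}t^m\phi_m(s)\Bigr),\qquad\sup_{D_n}|\phi_m|\le Ct_0^{-m}.
\]
For $v\in\mathcal B$ of small norm, define
\[
\tf=f_n+s^Jqv,\qquad\tg=\Phi(s,v(s))=g_n+s^J\bigl(kv+O(\|v\|^2)\bigr),
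\]
where the remainder is measured in $\mathcal B$.

Take $v=\tau(w+a)$, with $\|a\|$ small and then $\tau>0$ small. The coefficients of $\tf$ and $\tg$ of order below $J$ are those of $f_n$ and $g_n$. The coefficients of orders $J,\dots,J+K_n$ remain positive by \eqref{eq:block}. All later ones are positive by Eq.~\eqref{eq:direction}. Moreover, $\tf(1)=\tg(1)=1$, $\tf(R)=R$, both radii of convergence are at least $\varrho>R$, and $\Psi=\tg\cdot(\Psi\circ\tf)$. So $(\tf,\tg)$ is a light model with marginal $\Psi$ for every $v$ in some open ball of $\mathcal B$, and distinct $v$ give distinct models.

The autocorrelation of this model is $\alpha^n-(R-1)v(1)$, a nonconstant continuous affine function of $v$. It therefore fills an open interval $\mathcal I\subset(0,1)$, and each value is attained on a relatively open subset of a hyperplane. Finally, every sufficiently small $\tilde\alpha$ equals $\gamma^m$ with $\gamma\in\mathcal I$ and $m\ge2$. Fix one of these models with autocorrelation $\gamma$, and let $(f^\dagger,g^\dagger)$ be its $(m-1)$-step model. As $(\tf,\tg)$ ranges over the models with autocorrelation $\gamma$, the models $\bigl(\tf\circ f^\dagger,\ g^\dagger\cdot(\tg\circ f^\dagger)\bigr)$ form the required family. \qed

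\subsection{Proof of Theorem~\ref{thm:rational}}

Let $\zeta$, $\Lambda$, $\lambda$ and $T$ be defined at the fixed point $R$ as in Section~\ref{sec:dichotomy}. If $f$ is affine, take $\zeta(s)=1/(s-1)$ and $\lambda=1/\alpha$. In the coordinate $z=\zeta(s)$, write $\omega=y(z)\,dz/z$ and $\eta=e(z)\,dz/z$. Here $e(z)=\sum_ke_kz^k$ is meromorphic at $0$, and $y$ is meromorphic along the positive axis. Eq.~\eqref{eq:forms} reads $y(z)-y(\lambda z)=e(z)$. As in Proposition~\ref{prop:expansion}, for small $z>0$
\begin{equation}\label{eq:local}
y(z)=-c\log z+Q(\log z)+B(z),\qquad c=\frac{e_0}T,\qquad B(z)=\sum_{k\ne0}\frac{e_kz^k}{1-\lambda^k},
\end{equation}
where $Q$ is $T$-periodic and meromorphic on a strip around the real axis.

If (b) holds, then $-c+Q'(\log z)$ is meromorphic at $z=0$ and invariant under $z\mapsto\lambda z$. It is therefore constant, and so is $Q$. Clearly (a) implies (b) and (c), and Appendix~\ref{app:supp} shows that (c) implies (a). The theorem thus follows from the next two lemmas.

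\begin{lemma}\label{lem:global}
If $Q$ is constant, then $\omega$ is rational.
\end{lemma}

\begin{proof}
If $\deg f=1$, then $z$ is a global coordinate on $\Ch$, with $z=\infty$ at $s=1$. The function $y$ is meromorphic near $\infty$, and its functional equation extends it to a single-valued meromorphic function on $\Ch\setminus\{0\}$. So $c=0$ in Eq.~\eqref{eq:local}, and $y$ is meromorphic at $0$ as well. From now on let $d=\deg f\ge2$.

\medskip\noindent\textbf{Step 1: the Riemann surface of $\Psi'/\Psi$.}
Let $S$ be the complete analytic configuration of the germ of $\Psi'/\Psi$ at $1$, with poles and algebraic branch points included \cite[\S\S1--3]{Weyl}. It is a connected Riemann surface that carries two meromorphic functions, the projection $p$ and the continuation $Y$ of $\Psi'/\Psi$. The initial germ is a point $o\in S$, at which $p$ is locally injective. Distinct unramified points over $x\in\Ch$ are distinct germs at $x$.

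The surface has the following standard property. Let $p_1$ and $Y_1$ be meromorphic on a connected Riemann surface $\Sigma$, with $p_1$ nonconstant. Suppose that on some open set $p_1$ is close to $1$ and $Y_1=(\Psi'/\Psi)\circ p_1$. Then there is a holomorphic map $\pi:\Sigma\to S$ with $p\circ\pi=p_1$ and $Y\circ\pi=Y_1$.

First take $\Sigma=S$, $p_1=f\circ p$ and $Y_1=(Y-(g'/g)\circ p)/(f'\circ p)$. We obtain a holomorphic map $F:S\to S$ such that, with $\omega_S=Y\,dp$,
\begin{equation}\label{eq:lift}
p\circ F=f\circ p,\qquad\omega_S-F^*\omega_S=p^*\eta,\qquad F(o)=o .
\end{equation}
The multiplier of $F$ at $o$ is $\alpha$.

Next, the equation $\Lambda(\lambda z)=f(\Lambda(z))$ extends $\Lambda$ meromorphically to $\C$. Then $e$ extends to $\C$, and so does $B$, through $B(\lambda z)=B(z)-e(z)+e_0$. Since $Q$ is constant, $\Omega=(-cu+Q+B(e^u))\,du$ is a meromorphic differential on the whole $u$-plane. Along the real axis it is the pull-back of $\omega$ by $p_1(u)=\Lambda(e^u)$, and $p_1(u)\to1$ as $u\to+\infty$. Taking $\Sigma=\C$ and $Y_1=\Omega/dp_1$, we obtain a nonconstant holomorphic map $\C\to S$. By the uniformization theorem, $S$ is isomorphic to $\Ch$, $\C$, $\C\setminus\{0\}$ or a torus.

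\medskip\noindent\textbf{Step 2: $p$ is injective on the basin $\mathcal A$ of $o$ under $F$.}
Call $x\in\Ch$ \emph{ordinary} if it is not a critical value of $p$ and its forward orbit avoids $\infty$, the critical points of $f$ and the poles of $g'/g$. Only countably many points are not ordinary. Over an ordinary point, every iterate of $F$ sends distinct germs to distinct germs, because Eq.~\eqref{eq:forms} recovers a germ from its image.

Suppose that $a\ne a'$ lie in $\mathcal A$ and $p(a)=p(a')$. Since $p$ is open, we may move both points slightly and assume that their common projection is ordinary. Then $F^n(a)$ and $F^n(a')$ are distinct, have the same projection, and both tend to $o$. This contradicts the injectivity of $p$ near $o$.

It follows that each $a\in\mathcal A$ has at most $d$ preimages under $F$, since $p$ maps them injectively into $f^{-1}(p(a))$.

\medskip\noindent\textbf{Step 3: $F$, $p$ and $\omega_S$ are rational.}
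A nonconstant holomorphic self-map of a torus has no attracting fixed point, so $S$ is not a torus. We may therefore regard $S$ as a subset of $\Ch$. By Step 2 and Picard's theorem, $F$ has no essential singularity at a puncture, so $F$ is rational. A rational self-map of $\C\setminus\{0\}$ is a monomial, and its multipliers at fixed points are integers. This excludes $S=\C\setminus\{0\}$. If $S=\Ch$ there is nothing more to prove.

Let $S=\C$, so that $F$ is a polynomial. If $\deg F=1$, then $\mathcal A=\C$, and $p$ is a M\"obius map by Step 2. This would give $d=1$. Hence $\deg F\ge2$. By B\"ottcher's theorem \cite[\S9]{Milnor}, $F$ is conjugate to a power map on an arbitrarily small forward invariant punctured neighbourhood $W$ of $\infty$. Rotations by roots of unity show that
\begin{equation}\label{eq:rot}
\text{each }a\in W\text{ is a limit of points }a'\ne a\text{ with }F^n(a')=F^n(a)\text{ for some }n=n(a').
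\end{equation}
Let $\Delta$ be a disc around $1$ that $f$ maps injectively into itself. If $p(a)\in\Delta$ for some $a\in W$, then \eqref{eq:rot} and Eq.~\eqref{eq:lift} give $p(a')=p(a)$ at points accumulating at $a$. That is impossible. So $p$ omits $\Delta$ on $W$, has no essential singularity at $\infty$, and is rational.

Write $\omega_S=\psi(x)\,dx$. By Eq.~\eqref{eq:lift}, $b(x)=\psi(x)-F'(x)\psi(F(x))$ is rational. Shrink $W$ so that $b$ is finite, $|F'|\ge1$ and $|F(x)|\ge2|x|$ on $W$. A point of $W$ is a pole of $\psi$ if and only if its image is. Poles are isolated, so by \eqref{eq:rot} there are none in $W$. We also have $|\psi(F(x))|\le|\psi(x)|+|b(x)|$ on $W$. Every $x$ near $\infty$ equals $F^n(x_0)$, with $x_0$ in a fixed compact subset of $W$ and $n=O(\log|x|)$. Hence $\psi$ has polynomial growth and is rational.

\medskip\noindent\textbf{Step 4: $\omega$ is single-valued.}
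Eq.~\eqref{eq:lift} now gives $\deg F=d$. Let $\bar\omega$ be the average of the $\deg p$ branches of $\omega$. It is a rational differential in $s$. For all but countably many $x$, the map $F$ is injective on $p^{-1}(x)$, and so is a bijection onto $p^{-1}(f(x))$. Averaging Eq.~\eqref{eq:lift} therefore gives $\bar\omega-f^*\bar\omega=\eta$. Thus $\xi=\omega_S-p^*\bar\omega$ is a rational differential with $F^*\xi=\xi$.

In a linearizing coordinate $x$ for $F$ at $o$, this forces $\xi=\xi_0\,dx/x$ for a constant $\xi_0$. If $\xi_0\ne0$, then $\xi$ has a pole at every point of the backward orbit of $o$. That orbit is infinite, because $\deg F\ge2$ and $o$ is not critical. Hence $\xi=0$ and $\omega=\bar\omega$.
\end{proof}

\begin{lemma}
If $Q$ is not constant, then every rational model $(\tf,\tg)$ with marginal $\Psi$ is commensurable with $(f,g)$.
\end{lemma}

\begin{proof}
Let $\tilde R$ be the repelling fixed point of $\tf$. The differential $\omega$ is meromorphic along $[1,\tilde R)$ but not at $R$, so $\tilde R\le R$. If $\tilde R<R$, the second model satisfies (b). Lemma~\ref{lem:global}, applied to that model, then makes $\omega$ rational, which is false. Hence $\tilde R=R$.

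In the coordinate $z$, the map $\tf$ becomes an analytic germ $h(z)=\tl z+\cdots$ with $\tl>1$. Put $\tilde T=\log\tl$, $\theta(z)=zh'(z)/h(z)$ and $V(z)=-c\log z+Q(\log z)$. Eq.~\eqref{eq:forms} for the second model and Eq.~\eqref{eq:local} show that
\[
E(z):=V(z)-\theta(z)V(h(z))
\]
is meromorphic at $0$.

Let $z=e^u$ tend to $0$ along a sequence $u=u_0-nT$, where $u_0$ is real and neither $u_0$ nor $u_0+\tilde T$ is a pole of $Q$. Then $E(z)\to c\tilde T+Q(u_0)-Q(u_0+\tilde T)$. So $E$ is holomorphic at $0$, and $Q(u)-Q(u+\tilde T)$ is constant. The nonconstant function $Q'$ thus has the real periods $T$ and $\tilde T$, and $\tilde T/T$ is rational. Some multiple of $\tilde T$ is then a period of $Q$, so $Q(u+\tilde T)=Q(u)$.

Suppose that $h$ is not linear. Then $\log h(z)=u+\tilde T+az^k+O(z^{k+1})$ with $a\ne0$ and $k\ge1$, and $\theta(z)=1+kaz^k+O(z^{k+1})$. Along the same sequences,
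\[
\frac{E(z)-c\tilde T}{z^k}=-a\Bigl[Q'(u_0)-c+k\bigl(Q(u_0)-cu-c\tilde T\bigr)\Bigr]+O(|u|z).
\]
The left side is meromorphic at $0$, and it is $O(|\log z|)$ along a sequence. It therefore has a finite limit, which does not depend on $u_0$. Hence $c=0$ and $Q'+kQ$ is constant. The only solutions of this differential equation with a real period are constants, a contradiction.

So $h(z)=\tl z$. As $\tilde T/T$ is rational, $f_m=\tf_n$ near $R$ for some $m,n\ge1$. Both maps are rational, so they coincide everywhere.
\end{proof}

\section{Supplementary proofs}\label{app:supp}

\begin{proof}[Proof that (c) implies (a) in Theorem~\ref{thm:rational}]
Theorems E and F of \cite{DFM}, together with \cite{Ishizaki} in degree one, address the cases in which $\log g$ or $g$ is rational. We follow the same strategy for rational $g'/g$. The first step is the classical Ostrowski-type argument; see \cite{HardouinSinger}.

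We work in the field of meromorphic germs at $1$. Let $\sigma$ be composition with $f$, whose only invariant germs are the constants. Let $\varphi$ be the Koenigs function at $1$, so that $\varphi\circ f=\alpha\varphi$, and put $\chi=\varphi/\varphi'$. The derivation $\partial=\chi\,d/ds$ commutes with $\sigma$. The field $K=\C(s,\chi,\chi',\dots)$ is stable under $\sigma$, because $\sigma\chi=f'\chi$. For $i\ge1$, the germs $y_i=\partial^iL$ satisfy $\sigma y_i=y_i-b_i$ with $b_i=\partial^i\ell\in K$.

Under (c), the $y_i$ are algebraically dependent over $K$. Let $m$ be the least index for which $y_1,\dots,y_m$ are dependent, and put $K'=K(y_1,\dots,y_{m-1})$. Let $Z^n+aZ^{n-1}+\cdots$ be the minimal polynomial of $y_m$ over $K'$. Applying $\sigma$ and using the uniqueness of this polynomial gives $\sigma a-nb_m=a$. So $y_m+a/n$ is invariant, hence constant, and $y_m\in K'$. The partial derivatives of $y_m$ with respect to $y_1,\dots,y_{m-1}$ are invariant too, and hence constant. Therefore
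\begin{equation}\label{eq:ostrowski}
\sum_{i=1}^mc_i\,\partial^iL\in K\qquad\text{for some }c_i\in\C\text{ with }c_m=1 .
\end{equation}

Suppose that $\deg f\ge2$. We use the theorem of Becker and Bergweiler \cite{BeckerBergweiler} that the Koenigs function of a rational map of degree at least two, at a fixed point whose multiplier has modulus in $(0,1)$, satisfies no algebraic differential equation over $\C(s)$. The same is then true of $\chi$. Since $L'$ does satisfy such an equation, $\chi,\chi',\dots$ are algebraically independent over $\C(s,L',L'',\dots)$. The sum in Eq.~\eqref{eq:ostrowski} is a polynomial in $\chi,\chi',\dots$ over that field, and it lies in $K$. So its coefficients lie in $\C(s)$. The coefficient of $\chi^{m-1}\chi^{(m-1)}$ is $L'$, which proves (a).

Suppose that $\deg f=1$. Then $\varphi$ is a global coordinate, $K=\C(\varphi)$, and $y_1$ is meromorphic on the $\varphi$-plane by its functional equation. Every nonzero pole of $y_1$ is a pole of the sum in Eq.~\eqref{eq:ostrowski}, so there are finitely many. Thus $y_1=\sum_ja_j\varphi^j$ for large $|\varphi|$. Since $y_1(\varphi)-y_1(\alpha\varphi)$ is rational, $a_j(1-\alpha^j)=0$ for all large $j$. So $y_1$ is rational, and so is $L'$.
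\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inarch}]
Here $\lambda=\alpha R>1$. The product $\prod_jg\circ f_j$ extends $\Psi$ holomorphically to the basin $\mathcal U$ of $1$ under $f$. This basin contains the half-plane $\operatorname{Re}s<R$, on which $|f|<R$.

Fix $a\in(1/\alpha,R)$. Let $\gamma$ be the path that runs vertically from $a$ to $a+2\pi i/\alpha$ and then horizontally to $x_0=R+2\pi i/\alpha$. Except for its endpoint, $\gamma$ lies in $\mathcal U$. On the horizontal part, $f(s)$ is real and increases to $R$. As $g(x_0)\ne0$, Eq.~\eqref{eq:basic} shows that $|\Psi|\to\infty$ at the end of $\gamma$.

The inverse branch $\tau(s)=1+\alpha^{-1}\log s$ of $f$ maps the half-plane $\operatorname{Re}s\ge a$ into itself, since $f(a)<a$. There it is a contraction, with $|\tau'|\le1/(\alpha a)<1$, and its fixed point is $R$. So the paths $\tau^n(\gamma)$ converge uniformly to $R$. Each of them starts on $(1,R)$, avoids $R$, and lies in $\mathcal U$ except for its endpoint. Since $\Psi(\tau^n(s))=g_n(\tau^n(s))\Psi(s)$ and $g$ has no zeros, $\Psi$ is unbounded along each of them.

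If the model were flexible, then for large $n$ analytic continuation would give $|\Psi(s)|=|H(s)|\,|R-s|^{-r}$ along $\tau^n(\gamma)$. This function is bounded on that path. Hence the model is rigid.
\end{proof}

\end{document}
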